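# The Minimax Regret of Online Record Selection

Claude

*Autonomous unpublished manuscript*

This article studies how fast a learner can discover which reports of a record are worth reading. In the Machine Assisted Record Selection (MARS) model, each of $K$ episodes allows $T$ of $D$ reports to be read adaptively in order to collect $N$ features. Shen, Qian, Huyuk, and van der Schaar bound the regret against a greedy policy by an expression with leading term $N^6T\sum_j\Delta_j^{-2}\log K$, where the $\Delta_j$ are greedy gaps. We remove the gaps, compete with the optimal adaptive policy, and obtain regret
$$\tilde O\Big(\sqrt{NDK\min\{T,\ N/\sqrt T+\sqrt N\}}+N^2D^2\Big).$$
A matching lower bound holds, even against the greedy policy, whenever $T\le\min\{N^{2/3},D/2\}$ and $K\ge(ND)^3$. For such $K$ and $D\ge 2N^{2/3}$, the minimax regret at the hardest budget is therefore $\tilde\Theta(N^{5/6}\sqrt{DK})$.

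CCS Concepts: • **Theory of computation → Online learning theory;**

Additional Key Words and Phrases: Record selection, adaptive coverage, semi-bandit feedback, minimax regret

## 1 INTRODUCTION

A clerk who fills in a registry decides what to read next from the fields that are still empty. The MARS framework of Shen et al. [16] automates this decision with the **varying-order greedy** (**VOG**) policy. Its main learning guarantee [16, Theorem 4] states that an online version of VOG has regret
$$O\Big(N^6T\sum_{j=1}^D\frac{\log K}{\Delta_j^2}+N^2D^2T\Big)\tag{1}$$
against VOG with known parameters. Each gap $\Delta_j$ is a minimum over exponentially many histories, so one near-tie makes (1) uninformative. Moreover, the benchmark need not be optimal.

Recent results on semi-bandit learning [8, 9, 21] remove both limitations. Applied to MARS, which has $ND$ binary variables and rewards in $[0,N]$, they give regret $\tilde O(N^{3/2}\sqrt{DK})$. Even for fixed-order selection, the variance-aware bounds of [13, 14] are linear in $N$.

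In this article, we show that the true dependence on $N$ is sublinear and that its worst-case exponent is $5/6$. The upper bound combines two observations. If $T$ is small, a policy makes too few decisions to exploit many estimation errors. If $T$ is large, an extra report is worth at most $N/T$, which limits the sensitivity of every good policy to the parameters. The lower bound shows that the first estimate is tight up to $T=N^{2/3}$, where the two meet.

Table 1. Leading Regret Terms for Adaptive Record Selection

| Result | Benchmark | Regret |
|---|---|---|
| [16, Theorem 4] | VOG | $O(N^6T\sum_j\Delta_j^{-2}\log K)$ |
| [8, 9, 21] | optimal | $\tilde O(N^{3/2}\sqrt{DK})$ |
| Theorem 1 | optimal, hence VOG | $\tilde O(\sqrt{NDK\min\{T,N/\sqrt T+\sqrt N\}})$ |
| Theorem 2, for $T\le N^{2/3}$ | VOG, hence optimal | $\tilde\Omega(\sqrt{NDKT})$ |
| Theorem 3, deterministic costs | VOG | $O(N\sum_j\Delta_j^{-2}\log(NDK))$ |

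Section 2 formulates the problem, and Section 3 gives the algorithms. The guarantees appear in Section 4, followed by related work in Section 5 and conclusions in Section 6. The two long proofs are in the appendix.

## 2 SYSTEM DESCRIPTION AND PROBLEM FORMULATION

### 2.1 Probabilistic Model

Each episode draws a fresh matrix of independent variables $X_{ij}\sim\mathrm{Bernoulli}(p_{ij})$, $i\in[N]$, $j\in[D]$. The event $X_{ij}=1$ means that report $j$ holds a correct value of feature $i$. As in [16, Section 4], error rates are absorbed into $P=[p_{ij}]$. We call $e=(i,j)$ an **entry**. Entries also have bounded independent costs $C_{ij}\ge1$ with means $\alpha_{ij}$.

A policy reads $T\le D$ distinct reports sequentially. If $S$ is the set of missing features, reading $j$ reveals $X_{ij}$ and $C_{ij}$ for $i\in S$ only, and collects the features with $X_{ij}=1$. The VOG policy $\pi^g$ chooses an unread report that maximizes the index
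$$\sum_{i\in S}p_{ij}\Big/\sum_{i\in S}\alpha_{ij}.$$
The gap $\Delta_j$ is the least amount by which the index of $j$ falls below the maximum, over histories at which $j$ is unread and VOG chooses another report.

### 2.2 Problem Formulation

Let $f(\pi)$ be the expected number of collected features, and put $f^*=\max_\pi f(\pi)$ and $r(\pi)=f^*-f(\pi)$. A learner knows $N,D,T,K$ and uses policy $\pi_\tau$ in episode $\tau$. Its regrets are
$$\mathrm{Reg}_a(K)=Kf(\pi^g)-\mathbb E\sum_{\tau=1}^Kf(\pi_\tau),\qquad \mathrm{Reg}^*(K)=\mathbb E\sum_{\tau=1}^Kr(\pi_\tau).$$
The first is the quantity bounded in (1), and it never exceeds the second.

Throughout, $L$ is the least even integer at least $100\log(2NDK)$, and
$$\Gamma=\min\{T,\ N/\sqrt T+\sqrt N\}.$$
The symbols $C,c$ denote positive absolute constants that may change between occurrences. A tilde on $O,\Omega,\Theta$ hides powers of $L$.

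## 3 ONLINE ALGORITHMS

A **sweep** consists of $D$ episodes that begin with $D$ different reports. It observes every entry and incurs regret at most $ND$.

### 3.1 Weighted Policy Elimination

Let $v_e(\pi)$ be the probability that $\pi$ observes $e$, extended linearly to distributions over policies. Hats denote quantities computed under an estimate $\hat P$. Set $n_0=96NDL$. Let $p_0=1$ if $T\le N^{2/3}$, and $p_0=\sqrt N/T$ otherwise. For a sufficiently large absolute constant $C_*$, let
$$\varepsilon_M=C_*\big(\sqrt{L^3\Gamma ND/M}+L^3N^2DT/M\big).$$

**ALGORITHM 1: Weighted Policy Elimination** (stopped after $K$ episodes)

1. Run $n_0$ sweeps. Call an entry **heavy** if its sample mean is at least $2p_0$, and **light** otherwise. Use one observation per sweep.
2. Let $d_i$ count the heavy entries in row $i$. Give them weight $a_e=D/2^{\lfloor\log_2d_i\rfloor}$. Give light entries weight $a_e=1$.
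3. Let $\Pi$ contain all deterministic policies that ignore costs, and let $\hat P$ be arbitrary.
4. For $M=1,2,4,\ldots$, run the following phase.
   - Choose a distribution $\mu$ on $\Pi$ maximizing $\sum_ea_e\log(n_0+M\hat v_e(\mu))$. Set $n_e=\lceil n_0+M\hat v_e(\mu)\rceil$.
   - Run $4n_0$ sweeps and $4M$ episodes with policies drawn independently from $\mu$.
   - Replace $\hat p_e$ by the mean of the first $n_e$ observations of $e$ in this phase, or by $0$ if there are fewer.
   - Delete from $\Pi$ every $\pi$ with $\hat f(\pi)<\max_{\pi'\in\Pi}\hat f(\pi')-2\varepsilon_M$.

The counts $n_e$ are fixed before the data are drawn, which keeps adaptive sampling from biasing the estimates. Note that $a_e\ge1$ and $\sum_ea_e\le3ND$.

### 3.2 Optimistic VOG

For the second algorithm, suppose each cost varies within an interval of known length $\xi$. Deterministic costs correspond to $\xi=0$. The algorithm follows [16, Algorithm 4], but averages the costs instead of their reciprocals.

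**ALGORITHM 2: Optimistic VOG**

1. Run one sweep.
2. In each later episode, put $\rho_e=\sqrt{L/n_e}$, where $n_e$ counts all earlier observations of $e$. Run VOG with $\bar p_e=\hat p_e+\rho_e$ and $\underline\alpha_e=\max\{1,\hat\alpha_e-\xi\rho_e\}$, where $\hat p_e,\hat\alpha_e$ are sample means.

## 4 PERFORMANCE ANALYSIS

### 4.1 Minimax Regret

**Theorem 1.** *On every instance, Algorithm 1 satisfies*
$$\mathrm{Reg}_a(K)\le\mathrm{Reg}^*(K)\le C\big(L^{3/2}\sqrt{NDK\Gamma}+L^4N^2D^2\big).$$

**Theorem 2.** *Let $T\le\min\{N^{2/3},D/2\}$ and $K\ge(ND)^3$. For every learner there is an instance with*
$$\mathrm{Reg}^*(K)\ge\mathrm{Reg}_a(K)\ge cL^{-3}\sqrt{NDKT}.$$

The proofs are in Appendices A and B. The instances for Theorem 2 use costs of very different sizes. These serve only to steer VOG, and the bound on $\mathrm{Reg}^*$ also holds with unit costs.

**Corollary 1.** *Under the conditions of Theorem 2, both regrets have minimax value $\tilde\Theta(\sqrt{NDKT})$. If $D\ge2N^{2/3}$ and $K\ge(ND)^3$, the largest minimax value over all budgets $T\le D$ is $\tilde\Theta(N^{5/6}\sqrt{DK})$.*

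*Proof.* We have $N^2D^2\le\sqrt{NDK}$ and $\Gamma\le\min\{T,2N^{2/3}\}$. For the last lower bound, take $T=\lfloor N^{2/3}\rfloor$. □

### 4.2 Polynomial-Time Learners

Algorithm 1 enumerates policies and is not efficient. No gap-free guarantee of this kind can be expected in polynomial time, even against VOG.

**Proposition 1.** *Unless $\mathrm{NP}=\mathrm{RP}$, no learner running in time $\mathrm{poly}(N,D,K)$ has $\mathrm{Reg}_a(K)\le\mathrm{poly}(N,D)K^{1-c}$ on all instances.*

*Proof.* Take an instance of Exact Cover by 3-Sets, which is NP-complete [7], with $N=3T$ elements. Simulate the learner with the incidence matrix as $P$ and with unit costs. Choose a polynomial $K$ for which the regret bound is at most $K/4$, and accept if some episode collects every feature.

Acceptance exhibits an exact cover. Conversely, suppose a cover exists, and add an independent $\mathrm{Bernoulli}(\delta)$ variable to every cost of every report outside it. VOG then reads the cover and collects all features. Hence the learner collects all features in some episode with probability at least $3/4$. Letting $\delta\to0$ gives the same bound for the simulation. □

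With positive gaps, an efficient learner saves a factor of order $N^5T$ in (1) when $\xi=O(1)$ and $K\ge ND$.

**Theorem 3.** *Algorithm 2 satisfies $\mathrm{Reg}_a(K)\le16(1+\xi)^2NL\sum_j\Delta_j^{-2}+ND+1$.*

*Proof.* By Hoeffding's inequality, we may assume that $0\le\bar p_e-p_e\le2\rho_e$ and $0\le\alpha_e-\underline\alpha_e\le2\xi\rho_e$ throughout. The exceptional event contributes at most $1$.

Run the learner and VOG on the same record. Suppose they first differ when the missing set is $S\neq\emptyset$ and the learner chooses $j$. The learner then loses at most $|S|$ features. Let $z\le1$ be the largest true index. The optimistic index of $j$ is at least $z$, so
$$0\le\sum_{i\in S}(\bar p_{ij}-z\underline\alpha_{ij})\le-\Delta_j|S|+2(1+\xi)\sum_{i\in S}\rho_{ij}.$$
With $u_j=4(1+\xi)\sqrt L/\Delta_j$, this gives $|S|\le\sum_{i\in S}(u_j/\sqrt{n_{ij}}-1)$. Each count in this sum increases during the episode. Thus entry $(i,j)$ is charged at most $\sum_{n\ge1}(u_j/\sqrt n-1)^+\le u_j^2$ in total. □

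## 5 RELATED WORKS

Bound (1) adapts the analysis of adaptive submodular bandits by Gabillon et al. [6]. Agarwal et al. [1] gave gap-free bounds for general monotone stochastic problems. Hu and Ghuge [9], Zhuo and Nagarajan [21], and Harada et al. [8] improved them to $\tilde O(f_{\max}\sqrt{nK})$ for $n$ binary variables and rewards bounded by $f_{\max}$. That rate is tight for the general class. Theorem 1 improves its leading term for MARS by a factor of at least $N^{2/3}$, up to logarithms.

Fixed-order selection is the probabilistic maximum coverage bandit. Its $\tilde O(N\sqrt{DK})$ bound [13, 14] is tight when features may be correlated [15]. That lower bound does not apply to the independent entries of MARS. Independence was already known to help in linear semi-bandits [5].

Several of our tools are established ones. The design in Algorithm 1 is of Kiefer–Wolfowitz type [10], and has close relatives in policy elimination for reinforcement learning [17, 20]. Expanding errors around the optimal value function follows [3]. Hellinger comparisons of adaptive runs appear in [9, 21]. Theorem 3 uses the charging argument of [18]. Appendix B uses the bandit lower-bound argument of [2] and moment-matching priors [4, 11], which were applied to bandit estimation in [19]. We use standard concentration and information inequalities as in [12]. The new ingredients are Lemma 1, its use in Lemma 2, and the construction in Appendix B.2.

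## 6 CONCLUSIONS

For long horizons and $T\le D/2$, the minimax regret of MARS grows as $\sqrt{NDKT}$ up to $T=N^{2/3}$. No larger budget is harder, up to logarithms. In this range, competing with VOG is statistically as hard as competing with the optimal policy. We have not determined the exact rate for $T>N^{2/3}$ or for $K<(ND)^3$.

## APPENDIX

## A PROOF OF THEOREM 1

### A.1 Preliminaries

Reveal the entries of each chosen report one at a time, in feature order. Let $V(\psi)$ be the optimal expected final reward from history $\psi$ under $P$. When the next entry is $e$, put
$$w=V(\psi,1)-V(\psi,0),\qquad\sigma_e^2=p_e(1-p_e).$$
We have $0\le w\le1$. Indeed, a policy can simulate the row of a collected feature, or treat a missing feature as collected and lose at most that feature. In sums along a run, $w$ is evaluated at the current history.

Let $A\in[0,NT]$ be the sum of $V(\psi)-V(\psi,j)$ over the choices $j$ made in a run, where $V(\psi,j)$ is the value just after choosing $j$. Suppose entries succeed with possibly history-dependent probabilities $p'_e$. For any stopping time $\nu$, telescoping gives
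$$\mathbb E'V(\psi_\nu)=f^*+\mathbb E'\Big[\sum_{e\text{ observed by }\nu}(p'_e-p_e)w-A_\nu\Big],\tag{2}$$
where $A_\nu$ is the part of $A$ accrued by time $\nu$. In particular, $\mathbb EA=r(\pi)$.

A policy allowed $T+1$ reports has value at most $f^*+N/T$. To see this, replace one uniformly chosen step by a private simulation. Each collected feature is then lost with probability at most $1/(T+1)$.

For laws $\mathbb P,\mathbb Q$ on a finite set, let $h^2=\sum(\sqrt{\mathbb P}-\sqrt{\mathbb Q})^2$. This is at most either Kullback–Leibler divergence. For $t>0$, we have $|\mathbb Q-\mathbb P|\le t\mathbb P+(1+1/t)(\sqrt{\mathbb Q}-\sqrt{\mathbb P})^2$ pointwise. Therefore every $F\ge0$ satisfies
$$|\mathbb E_{\mathbb Q}F-\mathbb E_{\mathbb P}F|\le t\,\mathbb E_{\mathbb P}F+(1+1/t)h^2\max F.\tag{3}$$
Write $h^2(\pi)$ for this distance between the runs of $\pi$ under $P$ and $\hat P$. By (3), $\hat v_e\le2v_e+2h^2$ and $v_e\le2\hat v_e+2h^2$.

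### A.2 Good Policies Have Small Sensitivity

**Lemma 1.** *Fix a deterministic policy $\pi$, a report $j$, and a set $R\subseteq\{i:p_{ij}\ge p_0\}$. Let $W$ be the sum of $\sigma_e^2w^2$ over the observed entries with row in $R$. Let $O$ count the observed entries in $R\times\{j\}$. Then*
$$\mathbb E\min\{T,W\}\le C(\sqrt T+L/p_0)\big(N/T+r(\pi)\big)+CL\,\mathbb EO.$$

*Proof.* We show that a free reading of $j$ lets us tilt the other outcomes in our favor.

*The tilt.* Put $\eta=\frac12\min\{T^{-1/2},p_0/L\}$. Let $\nu$ be the moment just after $\pi$ chooses $j$, or the end of the run if it never does. Start with $\Lambda=1$. Call a query $e=(i,k)$ before $\nu$ **active** if

- $i\in R$;
- the probabilities of the earlier queries in row $i$ sum to at most $L-1$; and
- the current value of $\Lambda$ lies in $[1/2,2]$.

After an active query, multiply $\Lambda$ by $1+\eta w(X_e-p_e)$. Then $\Lambda$ is a martingale with values in $[1/4,3]$. Its final value is the density of a law $\mathbb P'$ under which active queries succeed with probability $p_e+\eta\sigma_e^2w$, and the others with probability $p_e$. Let $\widetilde W$ be the active part of $W$.

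*Realizing the tilt.* Read $j$ first, and then run $\pi$ on simulated answers. Let $\beta_i$ be the conditional probability of $X_{ij}=1$ given these answers. Answer a query $e=(i,k)$ with $X_e$, using a private coin if report $j$ has already supplied $i$. If the query is active, the answer is $0$, and $X_{ij}=1$, change the answer to $1$ with probability $\eta p_ew/\beta_i$.

An active answer now equals $1$ with probability $p_e+\eta\sigma_e^2w$. After an active answer $0$, Bayes' rule replaces $\beta_i$ by
$$\frac{\beta_i-\eta p_ew}{1-\eta p_ew}\in[\beta_i-\eta p_e,\ \beta_i].$$
Inactive answers leave $\beta_i$ unchanged. So while $i\in R$ is missing in the simulation, $p_{ij}\ge\beta_i\ge p_{ij}-\eta L\ge\eta$, and the probabilities above are valid. The likelihood of the answers factors over rows, so the $X_{ij}$ remain conditionally independent.

If $\pi$ chooses $j$, answer with the stored column, and then continue optimally for the simulated history without changing any further answers. As $w\le1$, the conditional value at $\nu$ is at least $V(\psi_\nu)-\eta LO$. Every simulated success is a feature that is really collected, and at most $T+1$ reports are read. By (2),
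$$f^*+N/T\ge f^*+\mathbb E'[\eta\widetilde W-A_\nu-\eta LO].$$
The bounds on $\Lambda$ now give
$$\mathbb E\widetilde W\le\frac4\eta\big(N/T+3r(\pi)\big)+12L\,\mathbb EO.\tag{4}$$

*Inactive queries.* Orthogonality of martingale increments gives $\mathbb E(\Lambda-1)^2\le4\eta^2\mathbb E\widetilde W$. Hence $\Lambda$ leaves $[1/2,2]$ with probability at most $16\eta^2\mathbb E\widetilde W$. This event contributes at most $4\mathbb E\widetilde W$ to $\mathbb E\min\{T,W\}$.

From any history, the expected future sum of $p_e$ within one row is at most $1$, since a row has at most one observed success. Queries after $\nu$ therefore contribute at most $\mathbb EO$. Finally, a row survives queries of total probability exceeding $L-1$ with probability at most $e^{1-L}$, because $(1-p)e^p\le1$. Such rows contribute at most $Ne^{1-L}\le N/T$. Combining these estimates with (4) proves the lemma. □

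### A.3 Evaluating All Policies at Once

**Lemma 2.** *Suppose heavy entries have $p_e\ge p_0$ and light entries have $p_e\le4p_0$. Let the $\hat p_e$ be independent sample means with fixed sample sizes $n_e\ge n_0$. Put $J(\pi)=\sum_ea_ev_e(\pi)/n_e$. With probability at least $1-e^{-L/3}$, every deterministic policy satisfies $h^2(\pi)\le4LJ(\pi)$ and*
$$|\hat f(\pi)-f(\pi)|\le\tfrac12r(\pi)+C\sqrt{L^3\Gamma J(\pi)}+CL^3NTJ(\pi)+2/K.$$

*Proof.* By the Chernoff and Bernstein inequalities, outside probability $4NDe^{-L}$ all entries satisfy
$$\mathrm{kl}(\hat p_e\|p_e)\le L/n_e,\qquad|\hat p_e-p_e|\le\sqrt{2\sigma_e^2L/n_e}+L/n_e.\tag{5}$$
The chain rule for divergence gives
$$h^2\le L\sum_e\hat v_e/n_e\le2LJ+2h^2NDL/n_0,$$
which proves the first claim.

Partition the entries into the light class, indexed by $\circ$, and the heavy classes $k=\lfloor\log_2d_i\rfloor$. There are at most $L$ classes. Summing over the observed entries of a class, define
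$$Y_k=\sum(\hat p_e-p_e)w,\qquad S_k=\sum1/n_e,\qquad U_k=\sum\sigma_e^2w^2.$$
Let $Y$ be the sum of $Y_k$ over all classes. Let $I=S_\circ+\sum_{k\ge0}(D/2^k)S_k$, so that $\mathbb EI=J$.

A record and a sequence of reports determine all observed entries and all coefficients $w$, independently of the samples. For a fixed record and sequence, Bernstein's inequality gives
$$|Y_\circ|\le C\sqrt{TLp_0S_\circ}+CTLS_\circ,\qquad|Y_k|\le C\sqrt{TLS_k}+CTLS_k,\tag{6}$$
each with failure probability at most $2e^{-2TL}$. There are at most $D^T$ sequences. Thus a fixed record violates (6), for some sequence and class, with probability at most $e^{-L}$. By Markov's inequality, with probability at least $1-e^{-L/2}$ over the samples, the violating records have total probability at most $e^{-L/2}$. They contribute at most $1/K$ to $\mathbb E|Y|$, for every policy.

From (5) we also have $|Y_k|\le\sqrt{2LU_kS_k}+LS_k$. On the remaining records, Cauchy–Schwarz therefore yields
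$$|Y|\le C\sqrt{LI\Psi}+CTLI,\qquad\Psi=Tp_0+\sum_{k\ge0}\frac{2^k}D\min\{T,U_k\}.$$

We claim that $\mathbb E\Psi\le CL^2(\Gamma+Tr(\pi))$. If $T\le N^{2/3}$, no entry is heavy and $\Psi=T=\Gamma$. Otherwise, let $R_j$ be the set of rows that are heavy in column $j$, and let $W_j,O_j$ be the corresponding variables of Lemma 1. Let $W_{jk}$ be the part of $U_k$ from rows in $R_j$. Then $W_{jk}\le\min\{U_k,W_j\}$ and $\sum_jW_{jk}\ge2^kU_k$. When $U_k>0$, it follows that
$$\sum_j\min\{T,W_j\}\ge\sum_j\frac{W_{jk}}{U_k}\min\{T,U_k\}\ge2^k\min\{T,U_k\}.$$
Also $\sum_j\mathbb EO_j\le\sum_ev_ep_e/p_0\le N/p_0$. Lemma 1 gives
$$\mathbb E\Psi\le Tp_0+CL(\sqrt T+L/p_0)\big(N/T+r(\pi)\big)+\frac{CL^2N}{Dp_0}.$$
The claim follows from $p_0=\sqrt N/T$, $D\ge T$, and $N/\sqrt T+\sqrt N\le2\Gamma$.

By Cauchy–Schwarz and the inequality of arithmetic and geometric means,
$$\mathbb E|Y|\le\tfrac18r(\pi)+C\sqrt{L^3\Gamma J}+CL^3TJ+1/K.$$
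Finally, (2) gives $\hat f-f=\hat{\mathbb E}Y-(\hat{\mathbb E}A-\mathbb EA)$. Both $|Y|$ and $A$ are at most $NT$. Apply (3) to them with $t=1$ and $t=1/4$, respectively, to obtain
$$|\hat f-f|\le2\mathbb E|Y|+\tfrac14r(\pi)+7NTh^2.$$
This proves the second claim. □

### A.4 Summing over Phases

Since $n_0p_0\ge96L$, Chernoff's inequality shows that the initial classification meets the hypothesis of Lemma 2, except with probability $NDe^{-L}$.

We show by induction that phase $M$ starts with an optimal policy in $\Pi$ and with $h^2(\pi)\le n_0/M$ for all $\pi\in\Pi$. This holds for $M=1$ because $h^2\le2$.

The first-order condition for $\mu$ gives $\sum_ea_e\hat v_e(\pi)/n_e\le3ND/M$ for every $\pi\in\Pi$. Consequently,
$$J(\pi)\le\frac{6ND}M+\frac{2n_0}M\cdot\frac{3ND}{n_0}=\frac{12ND}M.$$
Moreover, $n_e\le3n_0+1+2Mv_e(\mu)$. Except with probability $e^{-L}$, the $4M$ episodes observe $e$ at least $2Mv_e(\mu)-4L$ times. Together with the sweeps, this supplies $n_e$ observations.

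We may generate the observations of each entry from its own i.i.d. sequence. Conditionally on earlier phases, Lemma 2 applies to the first $n_e$ terms of these sequences. For the new estimate and all $\pi\in\Pi$, it gives
$$h^2(\pi)\le\frac{48NDL}M=\frac{n_0}{2M},\qquad|\hat f(\pi)-f(\pi)|\le\tfrac12r(\pi)+\varepsilon_M.$$
Thus $\hat f(\pi)\le f^*-r(\pi)/2+\varepsilon_M$, whereas an optimal policy has estimate at least $f^*-\varepsilon_M$. Optimal policies therefore survive, and every survivor has $r(\pi)\le8\varepsilon_M$. This completes the induction.

There are at most $L$ phases, all with $M\le K$. The exceptional events contribute at most $1$ to the regret, and the sweeps contribute at most $CL^2N^2D^2$. The other episodes contribute at most
$$4N+\sum_{M\ge2}32M\varepsilon_{M/2}\le C\big(L^{3/2}\sqrt{NDK\Gamma}+L^4N^2DT\big).$$
Since $T\le D$, Theorem 1 follows. □

## B PROOF OF THEOREM 2

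Notation introduced in this appendix is local to it. Fix a small absolute constant $c_1$, and then a large one $C_1$.

### B.1 Small Budgets

Suppose $T<C_1L^3$, and put $n=\lfloor N/T\rfloor$. Let $T-1$ reports each contain a private block of $n$ features with certainty. The other $D'=D-T+1$ reports are called uncertain. In instance $0$, they contain each feature of one further block of size $n$ with probability $1/2$. Instance $j$ raises these probabilities for uncertain report $j$ by $\epsilon=\frac18\sqrt{D'/(nK)}$. All costs equal $1$, so VOG reads the certain reports and one best uncertain report.

Each uncertain reading after the first in an episode incurs regret at least $n/4$. Hence, unless the regret in instance $0$ is at least $nK/4$, there are at most $2K$ uncertain readings in expectation in that instance. Let $K_j$ count the episodes whose first uncertain report is $j$. Pinsker's inequality, with $\mathrm{kl}(\frac12\|\frac12+\epsilon)\le4\epsilon^2$, gives
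$$\frac1{D'}\sum_j\mathbb E_jK_j\le\frac K{D'}+K\sqrt{4n\epsilon^2K/D'}\le\frac{3K}4.$$
In either case, some instance has regret at least $n\epsilon K/4\ge c\sqrt{NDK/T}$. This suffices because $T<C_1L^3$.

### B.2 Construction for Large Budgets

Now let $T\ge C_1L^3$. Let $m+1$ be the largest power of two not exceeding $c_1T/L^2$, and set
$$n=\Big\lfloor\frac N{2m}\Big\rfloor,\quad q=1-(1-1/n)^n,\quad G=\lceil4\sqrt{mL}\rceil,\quad b=\Big\lfloor\frac{mq-G}2\Big\rfloor,$$
$$\kappa=64G,\qquad B=\lceil9\kappa\sqrt L\rceil,\qquad D'=\lfloor D/20\rfloor.$$
Then $0\le b\le m$. The instance depends on $0<\epsilon\le1/N$ and on $\theta\in[-1,1]^{mn\times D'}$.

The construction makes a good policy commit to one of $D'$ unknown report types, and then take $m$ decisions that depend on its parameters, all before reading it. Repair reports cap the gain from breaking this order at about $G$, so the order can be enforced with few features.

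Below, "covers" means "contains with probability $1$". Unspecified probabilities are $0$, and all blocks of features are disjoint.

**Slots.** There are $T-b$ disjoint sets of reports called slots. The reports in a slot are its options. Take a complete binary tree with $m+1$ leaves. For a node $u$, let $k_u$ be the minimum of $G$ and the number of leaves in its subtree.

- A leaf $u$ owns one slot $(u,1)$. One leaf is the **filter**, with an option for each **type** $j\in[D']$. The other $m$ leaves are **gates**, with two options each.
- An internal node $u$ owns slots $(u,0),\ldots,(u,k_u)$. Each has four options, labeled by one bit for each child of $u$.
- The last slot of the root is the **probe**. It instead has one option for each pair of a label and a type.
- The remaining slots are padding, with one option each.

**Guards.** Each slot has a block of $6B$ features that all its options cover.

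**Ties.** A tie between bits of two slots consists of blocks $A_0,A_1$ of $6B$ features each. An option with bit $z$ covers $A_z$ if it belongs to the first slot, and $A_{1-z}$ if it belongs to the second. One option from each slot thus covers both blocks exactly when their bits agree. We tie each label bit between consecutive slots of a node. We also tie each binary digit of the type between the filter and the probe.

**Links.** For each nonroot node $u$ and each $l\in[k_u]$, there are blocks $F_{u,l,0},F_{u,l,1}$ of $\kappa$ features each. Every option of $(u,l)$ contains each of these features with probability $1/2$. An option in slot $l$ of the parent, with bit $z$ for $u$, covers $F_{u,l,1-z}$.

**Groups.** Each gate has a group of $n$ test features and one reference feature. One option of the gate covers the test features, and the other covers the reference feature. Every filter option contains each test feature with probability $1-1/n$. A probe option of type $j$ contains test feature $i$ with probability $\frac12+\epsilon\theta_{ij}$, and each reference feature with probability $\frac12$.

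**Repairs.** Each group is covered by its own repair report, which belongs to no slot. There are also $4mB$ ballast features. Every repair report contains each of them with probability $1/m$.

The tree owns $O(mL)$ slots, so at most $T+O(mL)+5D'\le D$ reports are needed. The groups use at most $N/2+m$ features. All other blocks use $O(TB)=O(\sqrt{c_1}\,T^{3/2})$ features. The construction therefore fits, because $T\le N^{2/3}$. Pad it with zero rows and columns.

### B.3 Regret in One Episode

Some outcomes can be drawn in advance, since their laws do not depend on the option chosen.

- Let $Z_{u,l,z}$ count the features of $F_{u,l,z}$ absent from the first option read in $(u,l)$. Put $Z_{u,z}=\sum_lZ_{u,l,z}$.
- Call a test feature a **survivor** if it is absent from the first filter option read.
- Let $R_t$ count the ballast features missing after $t$ repair reports.

For group $g$ and type $j$, define $\omega_{gj}$ to be $0$ if $g$ has no survivor, $\frac12-\epsilon\theta_{ij}^+$ if $i$ is its only survivor, and $\frac12$ otherwise. Then
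$$\mathbb E\sum_g\omega_{gj}=\frac{mq}2-\epsilon Q_j,\qquad Q_j=\frac{(1-1/n)^{n-1}}n\sum_i\theta_{ij}^+.\tag{7}$$

The **loss** of a run is the number of features missing at its end, excluding the zero rows. Put
$$\lambda=\mathbb ER_b+\sum_u\mathbb E\min_zZ_{u,z}+mq/2-b.$$
A run is **regular** if it uses every slot once, reads $b$ repair reports, and has agreement in every tie. A nonroot node is **late** if its parent starts using its slots while the node has used none of its own. A run is **clean** if it is regular and has no late node. Let $J$ be the type of the first filter option read, with $J=1$ if there is none.

**Lemma 3.** *Every policy, possibly randomized, has expected loss at least*
$$\lambda-\epsilon\,\mathbb EQ_J+\Pr[\text{the run is not clean}]-e^{-L/2}.$$

*Proof.* Let $J'$ be the type of the first probe option read. If there is none, imagine that one of type $J$ is read after the run.

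Condition on the survivors and on the history before this probe. Consider a group that has a survivor and whose gate has been used. The first filter and gate options leave either its reference feature or all its survivors. The probe misses at least one of these with probability at least $\omega_{gJ'}$, independently across groups. With extra randomness, we can therefore define conditionally independent variables $Y_g\sim\mathrm{Bernoulli}(\omega_{gJ'})$ for all groups, such that $Y_g=1$ implies such a miss whenever the gate has been used.

Put $Y=\sum_gY_g$. The type $J$ is independent of the survivors, and $J'=J$ on regular runs. As $\epsilon m\le1$, (7) gives
$$\mathbb EY\ge mq/2-\epsilon\,\mathbb EQ_J-\Pr[\text{irregular}].\tag{8}$$

Consider the following three events:

1. $Y\le b+G$.
2. $B\le R_{t-1}-R_t\le5B$ for all $t\in[m]$.
3. $|\sum_{l\in I}(Z_{u,l,0}-Z_{u,l,1})|\le\kappa\sqrt L$ for all $u$ and all intervals $I\subseteq[k_u]$.

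Here $Y$ is stochastically dominated by $\mathrm{Bin}(m,q/2)$, and $R_{t-1}-R_t$ is binomial with mean in $[4B/e,4B]$. The Hoeffding and Chernoff inequalities show that the events hold except with probability $CN^3e^{-L}$. All quantities in the final pathwise bound below are $O(N)$, so the exception changes its expectation by at most $e^{-L/2}$. Assume the three events from now on.

*Guards, ties, and ballast.* Let $x$ count unused slots. Let $y$ count readings that are neither repairs nor first in their slot. Let $\chi$ count disagreeing ties between slots that are both used exactly once. The run is regular exactly when $x+y+\chi=0$, and it reads $b+x-y$ repair reports. Guards and ties lose at least $6B(x+\chi)$ features. The ballast loses at least $R_b+By-5Bx$. Together they lose at least
$$R_b+B(x+y+\chi).$$

*Links.* Give each internal node the label of the first option read in any of its slots, or $00$ if there is none. Give each of its slots the label of the first option read there, or the node's label if the slot is unused. Put $\Phi_u=Z_{u,z}$, where $z$ is the bit for $u$ in the label of its parent node.

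Suppose neither $(u,l)$ nor slot $l$ of the parent is used more than once. Then that pair of link blocks loses at least $Z_{u,l,z'}$ features, where $z'$ is the bit of the parent's slot. A slot touches at most three pairs, so repeated use reduces the sum of these bounds by at most $3\kappa y$.

For each bit, the slots that differ from their node form maximal intervals. There is at most one interval per disagreement between adjacent slots, since some slot carries the node's label. There are at most $\chi+4(x+y)$ such disagreements in total. By event 3, the links lose at least
$$\sum_u\Phi_u-7\kappa\sqrt L\,(x+y+\chi).$$

*Groups.* By event 1, the groups always lose at least $0\ge Y-b-G$. On a regular run in which $\ell$ gates follow the probe, they also lose at least $Y-\ell-b$. Each of these $\ell$ gates has a late node on its path to the root, so $\min\{\ell,G\}\le\sum_{u\text{ late}}k_u$.

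Since $B-7\kappa\sqrt L\ge G+2$, the total loss is at least
$$R_b+\sum_u\Phi_u+Y-b-\sum_{u\text{ late}}k_u+2\cdot\mathbf 1[\text{irregular}].\tag{9}$$

If $u$ is late, its parent's label is fixed before anything about $Z_{u,0},Z_{u,1}$ is observed. These are independent $\mathrm{Bin}(k_u\kappa,1/2)$ variables. A sum of $2t$ independent signs has expected absolute value at least $\sqrt t$. Hence, conditionally on the history at that moment,
$$\mathbb E[\Phi_u-\min_zZ_{u,z}]=\tfrac12\mathbb E|Z_{u,0}-Z_{u,1}|\ge\tfrac14\sqrt{k_u\kappa}\ge2k_u.$$
It follows that $\mathbb E\Phi_u\ge\mathbb E\min_zZ_{u,z}+2k_u\Pr[u\text{ is late}]$. Take expectations in (9) and use (8). □

**Lemma 4.** *There are deterministic costs, independent of $\theta$, with the following property. For every $\theta$ and all small $\delta>0$, adding independent $\mathrm{Bernoulli}(\delta)$ variables to suitable costs makes the expected loss of VOG at most $\lambda-\epsilon\max_jQ_j+e^{-L/2}$.*

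*Proof.* Number the slots $1,\ldots,t$, where $t=T-b$. Put the filter first, then the gates, then the internal nodes from the bottom up, each with its slots in order, and finally the padding. Give the repair reports rank $t+1$.

For a large number $H$, let a report of rank $s$ cost $H^{t+1-s}$ per feature, except that each feature in the guard of slot $s-1$ costs $H^{t+1}$. Suppose slots $1,\ldots,s-1$ have been used once each. Then reports of rank $s$ are cheaper than all others by a factor of order at least $H/N$. For large $H$, VOG therefore uses the slots once each, in order. It then reads repair reports for as long as one has positive gain. The following additional costs do not affect this order.

Let $j^*$ maximize $Q_j$. We arrange the choices within each slot as follows.

- **Filter.** All options have equal expected gain. Perturb the costs of every type other than $j^*$, so that VOG chooses $j^*$.
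- **Gates.** VOG covers the reference feature if there is no survivor, and the test features if there are at least two. With a single survivor $i$, the gains are equal. Perturb the cost of $i$ in one option, so that VOG leaves $i$ uncovered exactly when $\theta_{ij^*}>0$. For small $\delta$, strict comparisons are preserved.
- **Slots $(u,0)$.** All options have equal gain. For each child $u'$, give an option with bit $z$ an extra deterministic cost $1$ on each feature of $\bigcup_lF_{u',l,z}$. VOG then chooses the bits that minimize $Z_{u',z}$.
- **Later slots of a node.** Agreement in a tie gains $6B$. Disagreement gains at most $\kappa$ from a link, or at most $2\epsilon N\le2$ from test features. VOG therefore respects every tie.

No guard or tie feature is lost, and the links lose $\sum_u\min_zZ_{u,z}$. After the probe, the number $Y$ of groups with a missing feature is a sum of $m$ independent indicators with mean $mq/2-\epsilon Q_{j^*}$. Each such group misses exactly one feature.

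All repair reports have the same expected ballast gain, so VOG repairs these groups first. Groups and ballast lose at most $(Y-b)^++R_b$. By Hoeffding's inequality, $Y\ge b$ except with probability $e^{-L}$. Taking expectations proves the lemma. □

Run the learner with $\delta=0$, so that costs reveal nothing about $\theta$. Let $\Xi$ count its episodes that are not clean, and define
$$\mathcal R(\theta)=\mathbb E_\theta\Big[\Xi+\epsilon\sum_{\tau=1}^K\big(\max_jQ_j-Q_{J_\tau}\big)\Big].$$
With $\delta>0$, the learner sees any perturbation with probability at most $KND\delta$. By Lemmas 3 and 4, for each $\theta$ and sufficiently small $\delta$,
$$\mathrm{Reg}_a(K)\ge\mathcal R(\theta)-1.\tag{10}$$
The policy in Lemma 4 is feasible whatever the costs are. The same argument therefore bounds $\mathrm{Reg}^*$ under unit costs.

### B.4 Hiding the Best Type

Set
$$K_0=\lceil4K/D'\rceil\le K/2,\qquad s=\lceil3K_0/n\rceil,\qquad\epsilon=\frac1{2\sqrt s}.$$
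The assumptions on $K$ and $T$ give $\epsilon\le1/N$ and $K_0/n\ge3L$.

Write $L=2l$. Draw $U\sim\mathrm{Bin}(2l,1/2)$, and consider the two laws of $(U-l)/l$ conditioned on the parity of $U$. Their moments of order below $L$ agree, because the $L$th finite difference annihilates polynomials of lower degree. The second difference of $k\mapsto(k-l)^+$ is a point mass, so
$$\Big|\sum_k(-1)^k\binom{2l}k(k-l)^+\Big|=\binom{2l-2}{l-1}.$$
We can therefore name the laws $\mu_0,\mu_1$ so that
$$\gamma:=\mathbb E_{\mu_1}\theta^+-\mathbb E_{\mu_0}\theta^+=\frac{2^{1-2l}}l\binom{2l-2}{l-1}\ge cL^{-3/2}.$$

Encode $s$ samples from $\mathrm{Bernoulli}(\frac12+\epsilon\theta)$ as signs $\zeta_t$. Their density relative to uniform signs is $\prod_t(1+2\epsilon\theta\zeta_t)$. By Parseval's identity, the squared $L^2$ distance between its mixtures under $\mu_0$ and $\mu_1$ is at most
$$4\sum_{k\ge L}\binom sk(2\epsilon)^{2k}\le4\sum_{k\ge L}\frac1{k!}\le e^{-2L}.\tag{11}$$

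Under $\mathbb P_0$, draw all $\theta_{ij}$ independently from $\mu_0$. Under $\mathbb P_j$, use $\mu_1$ in column $j$ instead. If $\mathbb E_0\Xi>K_0/(32n)$, then some $\theta$ has
$$\mathcal R(\theta)\ge cmK/(ND)\ge cm\sqrt{NDK},$$
which suffices by (10). Assume otherwise.

Let $K_j$ count the episodes with $J_\tau=j$, and choose $j$ with $\mathbb E_0K_j\le K/D'$. By Markov's inequality, with $\mathbb P_0$-probability at least $5/8$ we have both $K_j\le K_0$ and $\Xi\le K_0/(4n)$.

For each test feature $i$, generate its observations in type-$j$ probes from one sequence of samples. In a clean episode, such an observation requires that the filter was read earlier, had type $j$, and left $i$ as a survivor. Among the first $K_0$ episodes whose first filter option has type $j$, every test feature survives at most $2K_0/n$ times, except with probability $Ne^{-L}$. An episode that is not clean uses each sequence at most four times. On all these events, at most $s$ terms of each sequence are used.

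By (11), we can couple $\mathbb P_0$ and $\mathbb P_j$ so that these first $s$ terms, and all randomness outside column $j$, agree except with probability $Ne^{-L}$. On the events above, the two runs then coincide. Hence
$$\mathbb P_j[K_j\le K/2]\ge5/8-2Ne^{-L}\ge1/2.$$

Each $Q_k$ is a multiple of a sum of $mn\ge N/4$ independent variables in $[0,1]$. Since $N\ge T^{3/2}$ and $T\ge C_1L^3$, we have $mn\gamma^2\ge8L$. By Hoeffding's inequality, with $\mathbb P_j$-probability at least $1-2De^{-L}$,
$$Q_j-Q_k\ge\frac{m\gamma}{2e}\qquad\text{for all }k\ne j.$$
Averaging over the prior, some $\theta$ satisfies
$$\mathcal R(\theta)\ge c\,\epsilon\gamma mK\ge cL^{-3/2}\sqrt{mNDK}\ge cL^{-5/2}\sqrt{NDKT}.$$
For large $C_1$ this lower bound exceeds $2$, so (10) proves Theorem 2. □
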